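\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TL}{\mathrm{TL}}
\newcommand{\ITL}{\mathrm{ITL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Complexity of the bilinear trim-loss problem with a fixed number of finals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that it is NP-complete to decide whether a cutting stock instance with only two item lengths has an optimal solution with two patterns. We then classify the mixed-integer bilinear trim-loss model with $m$ lengths and $n$ patterns for all fixed $m$ and $n$. It is NP-complete when $2\le n<m$ and polynomially solvable otherwise. It follows that separation over its convex hull is NP-hard already for three bilinear covering constraints. Lastly, for fixed $m$ we approximate the least number of patterns within a factor $m+2$. A factor $o(m^{1/3})$ would imply P $=$ NP, and a factor $o(m)$ would factor highly unbalanced RSA moduli in polynomial time.
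\end{abstract}

\section{Introduction}\label{Intro}

Consider the following set, in which $m$ bilinear covering constraints are linked by $n$ knapsack constraints:
\[
S^{m,n}=\left\{(x^1,\ldots,x^n,y)\in(\Z^m_+)^n\times\R^n_+ : \sum_{i=1}^n y_ix^i\ge d,\quad l^Tx^i\le L,\ i=1,\ldots,n\right\}.
\]
It is the feasible region of the trim-loss problem (Harjunkoski et al.\ \cite{Har}). Rolls of length $L\in\N$ are cut into \emph{finals} of distinct integer lengths $l_1,\ldots,l_m\in[1,L]$, whose demands are $d\in\N^m$. A vector $x\in\Z^m_+$ with $l^Tx\le L$ is a \emph{pattern}, and $y_i$ counts the rolls cut with pattern $x^i$.

An \emph{instance} consists of $l,L,d$ and a budget $B\in\N$, all written in binary. The problem $\TL(m,n)$ asks whether $S^{m,n}$ has a point with $\sum_iy_i\le B$. The problem $\ITL(m,n)$ asks the same with $y$ integral. Every change of pattern requires a machine setup. One therefore wants the least $n$ that still allows the minimum number of rolls. This is the \emph{pattern minimization problem} (Vanderbeck \cite{Van}, Umetani et al.\ \cite{Ume}).

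For example, let $l=(2,3)$, $L=6$, $d=(4,3)$ and $B=3$. The demand has total length 17, so exactly one roll has waste, and its pattern is $(1,1)$. The other two rolls must be cut as $(3,0)$ and $(0,2)$. Three patterns are needed. For the demand $(7,1)$, which has the same total length, two are enough.

Tawarmalani et al.\ \cite{TRC} found the convex hull of a single mixed-integer bilinear covering constraint. Rahman and Mahajan \cite{RM} added bounds on the integer variables and gave a linear time separation algorithm. They left open what happens when the knapsack constraints and several covering constraints are treated together. With $m$ unrestricted, hardness is to be expected, and McDiarmid \cite{McD} showed that pattern minimization is then strongly NP-hard. The question that matters for convexification is whether a \emph{few} constraints can be handled exactly.

Earlier results on fixed $m$ suggest that they can. If any number of patterns is allowed, the minimum number of rolls can be found in polynomial time for $m=2$ (McCormick et al.\ \cite{MSS}) and for each fixed $m$ (Goemans and Rothvoss \cite{GR}). The problem is even fixed-parameter tractable in $m$ (Koana and Kumabe \cite{KK}, Jansen et al.\ \cite{JOS}). Some optimal solution has at most $2^m$ patterns (Eisenbrand and Shmonin \cite{ES}). Exponentially many may be needed \cite{JOPT}, while $O(m)$ suffice if one extra roll is allowed \cite{JOP}. A quadratic function can also be minimized in polynomial time over the integer points of a polytope of fixed dimension (Ari and Hildebrand \cite{AH}). Kouteck\'y and Zink \cite{KZ} proved hardness for eight finals, but their instances have an unbounded number of roll types. To our knowledge, the complexity of pattern minimization was not known for any fixed $m\ge2$.

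In this article, we show that hardness begins in the smallest nontrivial case: $\ITL(2,2)$, whose input is six numbers, is NP-complete (Theorem~\ref{ThTwo}). We determine the complexity of $\TL(m,n)$ for every fixed pair $(m,n)$, and show that $\ITL(m,n)$ stays hard for $n$ up to an exponential in $m$ (Theorems~\ref{ThMixed} and~\ref{ThPure}). Unless P $=$ NP, the efficient separation of \cite{RM} therefore has no analogue for $S^{m,n}$ with $m\ge3$ and $n\ge2$ (Corollary~\ref{CorSep}). Finally, we show that the best approximation factor for pattern minimization is at most $m+2$ and, unless P $=$ NP, is $\Omega(m^{1/3})$. Under a factoring assumption it is $\Theta(m)$ (Theorems~\ref{ThApx}, \ref{ThGap} and~\ref{ThFac}).

We use the following notation. The positive integers are $\N$, and $\one$ is the all-ones vector. Inequalities and absolute values of vectors and matrices are taken entrywise. A \emph{fractional plan} is a finite set of distinct patterns $x^i$ with real multiplicities $y_i>0$ such that $\sum_iy_ix^i\ge d$ and $\sum_iy_i\le B$. It is a \emph{plan} if $y$ is integral. Its \emph{size} is its number of patterns. Every fractional plan satisfies
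\begin{equation}\label{Bal}
BL-l^Td=L\Big(B-\sum_iy_i\Big)+\sum_iy_i\,(L-l^Tx^i)+l^T\Big(\sum_iy_ix^i-d\Big),
\end{equation}
and the three terms on the right are nonnegative. A pattern is \emph{full} if $l^Tx=L$, and an instance is \emph{tight} if $l^Td=BL$. By (\ref{Bal}), a fractional plan of a tight instance uses exactly $B$ rolls, has only full patterns, and meets the demand exactly.

\section{Hardness via Quadratic Congruences}

Our starting point is the following classical result.

\begin{theorem}[Manders and Adleman \cite{MA}]\label{ThMA}
Given $\alpha,\beta,\gamma\in\N$, it is NP-complete to decide whether there is an integer $s$ with
\[
s^2\equiv\alpha\pmod\beta,\qquad 0\le s\le\gamma.\tag{QC}\label{QC}
\]
\end{theorem}

The bilinear terms of the trim-loss problem have no coefficients that we are free to choose, so (\ref{QC}) has to be encoded in the right-hand sides. After adding a multiple of $\beta$ to $\alpha$, we may assume $\alpha\ge\gamma^2$. Define
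\[
q=11\alpha^3\beta,\qquad B=q^2\beta,\qquad A=q^2\alpha-1,\qquad W=q\beta(1+q\gamma),\qquad T=2q\alpha,
\]
and consider the system
\[
\begin{gathered}
y_1+y_2=B,\qquad y_1t_1+y_2t_2=A,\qquad y_1h_1+y_2h_2=W,\\
y,t,h\in\Z^2_+,\qquad t_1,t_2<T.
\end{gathered}\tag{R}\label{SysR}
\]

\begin{proposition}\label{PropR}
The system (\ref{SysR}) has a solution if and only if (\ref{QC}) has one.
\end{proposition}

\begin{proof}
Let $s$ solve (\ref{QC}). Put $y_2=1+qs$, $y_1=B-y_2$ and
\[
t_1=\frac{\alpha-s^2}{\beta},\qquad t_2=t_1+qs-1,\qquad h_1=\gamma-s,\qquad h_2=h_1+q\beta.
\]
We have $y_2\le T\le B$, $0\le t_1\le\alpha$ and $t_2<\alpha+q\alpha\le T$. Also $t_2\ge0$, because $t_1\ge1$ when $s=0$. The equations hold since
\[
Bt_1+y_2(qs-1)=q^2(\alpha-s^2)+q^2s^2-1=A,\qquad Bh_1+y_2q\beta=W.
\]

Conversely, take a solution of (\ref{SysR}), numbered so that $h_1\le h_2$. Put $r=\alpha-\beta t_1$ and $s=\gamma-h_1\le\gamma$. Eliminating $y_1$ gives
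\begin{align}
y_2(t_2-t_1)&=q^2r-1,\label{Eq1}\\
y_2(h_2-h_1)&=q\beta(1+qs).\label{Eq2}
\end{align}
By (\ref{Eq1}), $y_2$ is positive and coprime to $q$. Since $\beta$ divides $q$, it is also coprime to $q\beta$. The left side of (\ref{Eq2}) is nonnegative, so $s\ge0$. Moreover $y_2$ divides $1+qs$, and hence $y_2\le T$. Now (\ref{Eq1}) gives $q^2|r|\le T(T-1)+1\le T^2$, that is, $|r|\le4\alpha^2$.

The number $y_2$ divides both $q^2s^2-1$ and $q^2r-1$, so it divides $s^2-r$. If $s^2=r$, then $s$ solves (\ref{QC}). Otherwise $y_2\le|s^2-r|\le5\alpha^2$, and (\ref{Eq1}) gives
\[
|q^2r-1|\le5\alpha^2T=10q\alpha^3<q^2-1.
\]
This forces $r=0$. Then $\beta$ divides $\alpha$, and $0$ solves (\ref{QC}).
\end{proof}

\section{On The Trim-Loss Problem With Two Finals}\label{SecTwo}

We now realize (\ref{SysR}) as a cutting problem in which $h_i$ is the waste of pattern $i$. Take an integer $\ell>W$ of polynomial encoding length, for example $\ell=W+1$. Define
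\[
x(t,h)=\big((\ell+1)t+h+1,\ \ \ell(T-t)-h-1\big),
\]
and consider the instance with budget $B$ and
\[
l=(\ell,\ell+1),\qquad L=\ell(\ell+1)T-1,\qquad d=B\,x(A/B,W/B).\tag{$I_2$}\label{I2}
\]
The vector $d$ is integral. It is positive because $0\le A/B\le T-2$ and $0\le W/B<\ell$.

\begin{theorem}\label{ThTwo}
$\ITL(2,2)$ is NP-complete. This holds even for instances in which $B$ is the minimum number of rolls, no plan exceeds the demand, and a plan of size at most three is given.
\end{theorem}

\begin{proof}
A plan is a certificate, so the problem is in NP. The linear part of the map $x(t,h)$ has determinant $-1$, so the map is an affine bijection of $\Z^2$. It satisfies $l^Tx(t,h)=L-h$. For integers $t$ and $0\le h\le W$, we have $x(t,h)\ge0$ exactly when $0\le t<T$. Thus the patterns with waste at most $W$ are the images of the integer points of the rectangle $[0,T-1]\times[0,W]$.

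For (\ref{I2}), the left side of (\ref{Bal}) equals $W$, which is smaller than $L$, $l_1$ and $l_2$. In any plan the first and third terms on the right therefore vanish. So the plan uses exactly $B$ rolls and meets the demand exactly, and each of its patterns has waste at most $W$. Write the patterns as $x(t_i,h_i)$. Since the map is affine and injective, the conditions on a plan become
\[
\sum_iy_i=B,\qquad \sum_iy_i\,(t_i,h_i)=(A,W),
\]
with the points $(t_i,h_i)$ in the rectangle. In (\ref{SysR}), the bound $h_i\le W$ is automatic when $y_i>0$. Hence a plan of size at most two exists if and only if (\ref{SysR}) is solvable. Proposition~\ref{PropR} and Theorem~\ref{ThMA} give the hardness.

Lastly, $(A/B,W/B)$ lies in one of the two triangular halves of a unit square of the rectangle. Its barycentric coordinates in that triangle are multiples of $1/B$. They give a plan of size at most three.
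\end{proof}

One more final carries the result over to continuous multiplicities. Let $(I_3)$ be the instance (\ref{I2}) with a third final of length 1 and demand $W$. This instance is tight.

\begin{corollary}\label{CorThree}
$\TL(3,2)$ and $\ITL(3,2)$ are NP-hard on the tight instances $(I_3)$.
\end{corollary}

\begin{proof}
A plan for (\ref{I2}) gives a plan of the same size for $(I_3)$ when its waste is cut into unit pieces.

Conversely, suppose that $(I_3)$ has a fractional plan of size at most two. Then $d/B$ is a full pattern or lies on a segment between two full patterns. In the first case we already have a plan of size one. In the second case, every integer point of the segment is a full pattern. Choose consecutive such points $z$ and $z+v$ with $d/B$ between them. Then $d=Bz+yv$ with $0\le y\le B$. The entries of $v$ have greatest common divisor 1 and $yv$ is integral, so $y$ is an integer. Thus $(I_3)$ has a plan of size at most two. Deleting the third coordinate gives one for (\ref{I2}).
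\end{proof}

\section{On The Trim-Loss Problem With $m$ Finals}

\subsection{Adding Finals and Patterns}

The next proposition holds both for plans and for fractional plans. The least size is taken to be infinite when there is no plan.

\begin{proposition}\label{PropPad}
Let $(l,L,d,B)$ be an instance with $L\ge2$.
\begin{enumerate}[(i)]
\item Add a final of length $L+1$ and demand $B$, and change the roll length to $2L+1$. This preserves tightness and the least size.
\item Multiply $l$ and $L$ by $k+1$. Add $k$ finals of lengths $(k+1)L-j$, $j=1,\ldots,k$, each with demand 1, and raise the budget by $k$. This raises the least size by $k$.
\item Suppose that the instance is tight and that $l_j<L$ for all $j$. Let $(l',L',d',B')$ be tight, with $\gcd(L,L')=1$. Then the instance $\big((L'l,Ll'),\,LL',\,(d,d'),\,B+B'\big)$ is tight, and its least size is the sum of the two least sizes.
\end{enumerate}
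In each case the new lengths are distinct.
\end{proposition}

\begin{proof}
(i) A pattern holds at most one new piece. As $B$ such pieces are needed, every pattern in use holds exactly one. This leaves length $L$ for the old finals.

(ii) The new lengths are not multiples of $k+1$, so they differ from the old ones. A new piece leaves length at most $k$, in which nothing fits. So the new finals need $k$ patterns of their own, each with multiplicity at least 1.

(iii) Tightness is immediate. An equality $L'l_j=Ll'_k$ would make $L$ divide $l_j$, so the lengths are distinct. A full pattern $(x,x')$ satisfies $L'\,l^Tx+L\,l'^Tx'=LL'$. Hence $L$ divides $l^Tx$, and $l^Tx\in\{0,L\}$. One of $x,x'$ is thus zero, and the other is full in its own instance. Consequently the plans of the new instance are the disjoint unions of plans of the two given instances.
\end{proof}

\subsection{The Mixed-Integer Model}

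We recall that, in fixed dimension, the vertices of the integer hull of a rational polytope can be listed in polynomial time (Hartmann \cite{Hart}; see also Cook et al.\ \cite{CHKM}).

\begin{theorem}\label{ThMixed}
Let $m$ and $n$ be fixed. Then $\TL(m,n)$ is NP-complete if $2\le n<m$, and is solvable in polynomial time otherwise.
\end{theorem}

\begin{proof}
Once the patterns are given, the problem is a linear program. So it is in NP. Let $2\le n<m$. Starting from $(I_3)$, apply Proposition~\ref{PropPad}(i) $m-n-1$ times, and then (ii) with $k=n-2$. The resulting instance has $m$ finals, and its least size has gone up by $n-2$. Corollary~\ref{CorThree} gives the hardness.

For $n=1$, we only have to test whether $(\lceil d_j/B\rceil)_{j=1}^m$ is a pattern. For $n\ge m$, consider the linear program of Gilmore and Gomory \cite{GG},
\[
\min\Big\{\sum_xy_x:\ \sum_xy_x\,x\ge d,\ y\ge0\Big\},
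\]
where $x$ ranges over all patterns. Its value is unchanged if $x$ ranges only over the vertices of the convex hull of the patterns. We can therefore solve it in polynomial time. A basic optimal solution has at most $m\le n$ patterns, so it remains to compare the optimal value with $B$.
\end{proof}

\subsection{The Pure-Integer Model}

We use the following theorem of Jansen et al.\ \cite[Theorem 1]{JOPT}. There is a constant $c_0>0$ such that, for all large $m$, some data $(l,L,d)$ with at most $m$ finals require at least $2^{c_0m}$ patterns whenever exactly $d$ is cut from the minimum number of rolls.

\begin{theorem}\label{ThPure}
There is a constant $c>0$ such that the following holds for all fixed $m\ge2$ and $n$. The problem $\ITL(m,n)$ is NP-complete if $2\le n\le\max\{m,2^{cm}\}$. It is solvable in polynomial time if $n=1$, if $n\ge2^m$, or if $m=2$ and $n\ge3$.
\end{theorem}

\begin{proof}
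The case $n=1$ is handled as before. In the other polynomial cases the limit $n$ is irrelevant, because some optimal solution has at most $2^m$ patterns \cite{ES}, and at most three when $m=2$ \cite{MSS}. So the algorithm of \cite{GR} applies.

The reduction in Theorem~\ref{ThMixed} proves hardness for $2\le n<m$. For $n=m$, apply Proposition~\ref{PropPad}(ii) to (\ref{I2}) with $k=m-2$.

Now let $m$ be large and $3\le n\le2^{c_0(m-4)}$. Take the data of \cite{JOPT} with at most $m-4$ finals, and let the budget be the minimum number of rolls. If there is waste, double all lengths, including that of the roll, and add a final of length 1 whose demand is the total waste. The instance is now tight, and its least size is finite and at least $n$.

From a smallest plan, keep $n-2$ patterns with their multiplicities. Let their total output and their number of rolls be the new demand and budget, and delete finals with no demand. The resulting instance $I'$ is tight. Its least size is exactly $n-2$, since a smaller plan could be substituted into the original one.

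The instance $I'$ depends only on $m$ and $n$. In Section~\ref{SecTwo}, choose $\ell$ to be a multiple of its roll length $L'$. Then $L\equiv-1\pmod{L'}$. Combine $(I_3)$ with $I'$ by Proposition~\ref{PropPad}(iii), and use (i) to reach $m$ finals. This proves that $\ITL(m,n)$ is NP-hard. A small enough $c$ now gives the statement for every $m\ge2$.
\end{proof}

\section{The Separation Problem}

Fixing the patterns writes $S^{m,n}$ as a finite union of polyhedra. The nonempty ones share the recession cone $\{0\}\times\R^n_+$. As in \cite[Proposition 1]{RM}, $conv(S^{m,n})$ is therefore a polyhedron, and its vertices have polynomial encoding length. The next result includes the case $n=m$ used in the experiments of \cite{RM}.

\begin{corollary}\label{CorSep}
Fix $m\ge3$ and $n\ge2$. Linear optimization over $conv(S^{m,n})$ is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, this polyhedron has neither a polynomial time separation algorithm nor a linear extended formulation that can be constructed in polynomial time.
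\end{corollary}

\begin{proof}
By Corollary~\ref{CorThree} and Proposition~\ref{PropPad}(i), $\TL(m,2)$ is NP-hard on tight instances. For such an instance, $\sum_iy_i\ge B$ holds on $S^{m,n}$. So the minimum of $y_1+y_2+2\sum_{i>2}y_i$ is at most $B$ exactly when there is a fractional plan of size at most two. Polynomial time separation would compute this minimum by the ellipsoid method (Gr\"otschel et al.\ \cite{GLS}). An extended formulation would do so by linear programming.
\end{proof}

\section{Approximating The Number of Patterns}

In this section $m$ is fixed and all multiplicities are integral. A \emph{$\rho$-approximation} is a polynomial time algorithm that, whenever a plan exists, returns one whose size is at most $\rho$ times the least size. Our lower bounds use tight instances. If such an instance has a plan, then $B$ is the minimum number of rolls. So the bounds apply to pattern minimization as defined in Section~\ref{Intro}.

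\subsection{An Approximation Algorithm}

The algorithm is a short step from an idea of Koana and Kumabe \cite{KK}, developed further in \cite{JOS}. They group the patterns by residues and record only the total output of each group. We minimize the number of groups in use, and split each total by the wrap-around rule of McNaughton \cite{McN}.

\begin{proposition}\label{PropDec}
Let $v_0,\ldots,v_m$ be patterns that are congruent to each other modulo $m$. Let $\lambda\ge0$ be rational, and suppose that $y=\sum_i\lambda_i\in\N$ and $z=\sum_i\lambda_iv_i\in\Z^m$. Then $z$ can be written in polynomial time as a sum of $y$ patterns, of which at most $m+2$ are distinct.
\end{proposition}

\begin{proof}
The $m+1$ numbers $m\lambda_i$ sum to $my$. Their fractional parts thus have an integer sum, which is at most $m$. So we can choose integers $0\le k_i\le\lfloor m\lambda_i\rfloor$ with $\sum_ik_i=m(y-1)$. List $k_0$ copies of $v_0$, then $k_1$ copies of $v_1$, and so on. Write this list row by row into an array with $m$ rows and $y-1$ columns.

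The average of a column is integral, because its $m$ entries are congruent modulo $m$. It is therefore a pattern. The list changes value at most $m$ times, so the columns form at most $m+1$ runs of equal columns. These runs can be read off from the partial sums of the $k_i$.

Subtracting all column averages from $z$ leaves the integer vector $\sum_i(\lambda_i-k_i/m)v_i$. It is a convex combination of the $v_i$, and hence is one more pattern.
\end{proof}

\begin{theorem}\label{ThApx}
For every fixed $m$ there is an $(m+2)$-approximation.
\end{theorem}

\begin{proof}
For $r\in\{0,\ldots,m-1\}^m$, let $V_r$ be the vertex set of the convex hull of the patterns congruent to $r$ modulo $m$. The substitution $x=r+mw$ shows that $V_r$ can be listed in polynomial time \cite{Hart}. For a set $R$ of residues, consider the system
\begin{gather*}
y_r=\sum_{v\in V_r}\lambda_v\in\Z,\qquad z_r=\sum_{v\in V_r}\lambda_vv\in\Z^m\qquad(r\in R),\\
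\sum_{r\in R}y_r\le B,\qquad\sum_{r\in R}z_r\ge d,\qquad\lambda\ge0.
\end{gather*}
It has a constant number of integer variables, so it can be solved in polynomial time (Lenstra \cite{Len}). There are constantly many sets $R$, and we take a smallest one for which the system is feasible.

The residues of the patterns of any plan form such a set. Hence $|R|$ is at most the least size. By Carath\'eodory's theorem, each pair $(y_r,z_r)$ with $y_r>0$ can be represented with $m+1$ points of $V_r$, not necessarily distinct. Proposition~\ref{PropDec} now gives a plan of size at most $(m+2)|R|$.
\end{proof}

\subsection{From Matrix Rank to Patterns}

For the lower bounds we need instances in which one pattern, if it cannot be found, must be replaced by many. We obtain them from a problem about matrix rank. We repeatedly use the following fact about integers $c_j$ and $Z\ge2$:
\[
\text{if }|c_j|<Z\text{ for all }j\text{ and }\sum_jc_jZ^j=0,\text{ then every }c_j\text{ is zero}.\tag{D}\label{Dig}
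\]
Indeed, the first nonzero $c_j$ would be divisible by $Z$.

\begin{definition}[Matrix System]
A matrix system of order $g$ is a pair $(U,M)$. The set $U\subseteq\Z^g$ is defined by finite lower and upper bounds on every variable and at most $g$ further rational linear inequalities. The matrix $M(u)$ has at most $g$ rows, and its entries are affine functions of $u$ with integer coefficients. A point $u\in U$ is \emph{simple} if $M(u)=ab^T$ for some nonzero nonnegative integer vectors $a$ and $b$.
\end{definition}

\begin{proposition}\label{PropRank}
Let $m\ge10g+4$. From a matrix system of order $g$, one can construct in polynomial time a tight instance with $m$ finals such that:
\begin{enumerate}[(i)]
\item if $U$ has a simple point, then there is a plan of size at most four;
\item from any plan of size $k$, one can compute in polynomial time a point $u\in U$ with $\rank M(u)<k$.
\end{enumerate}
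\end{proposition}

\begin{proof}
After a translation, $U=\{u\in\Z^g_+:Fu\le f\}$, where the data are integral and $F$ has at most $2g$ rows. Let $M$ have $r$ rows and $c$ columns. From the variable bounds, compute $H\in\N$ such that $u\le H\one$ and $|M(u)|\le H$ on $U$. Put
\[
Z=r\cdot r!\,H^{r+1}+1,\qquad Y=(1,Z,\ldots,Z^{c-1})^T,\qquad D=1+H\,\one^TY.
\]
Let $P$ be the set of $(e,u,z)\in\Z_+\times\Z_+^g\times\Z_+^r$ satisfying
\begin{gather*}
e\le1,\qquad u\le H\one,\qquad z\le(H+2De)\one,\\
Fu\le f+\Gamma(1-e)\one,\qquad |z+M(u)Y-D\one|\le\Gamma(1-e)\one.
\end{gather*}
Here $\Gamma\in\N$ is so large that the second line holds strictly whenever $e=0$ and $(u,z)\in[0,H]^{g+r}$. Thus $P$ consists of the integer points $(0,u,z)$ with $(u,z)$ in this box, and the points $(1,u,D\one-M(u)Y)$ with $u\in U$.

There are $1+g+r$ variables and at most $1+3g+3r$ inequalities, and the origin satisfies these inequalities strictly. Proposition~\ref{PropAgg} in Appendix~\ref{AppAgg} gives a tight instance with at most $5g+5r+4\le m$ finals and a budget $B\ge D+1$. Its plans of size $k$ correspond to the ways of writing $v^*=(1,H\one,D\one)$ as a sum of $B$ points of $P$, of which $k$ are distinct. We use Proposition~\ref{PropPad}(i) to reach exactly $m$ finals.

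(i) Let $M(u)=ab^T$ as in the definition. The entries of $a$ and $b$ are at most $H$, so $y=b^TY\le D-1$. We have
\[
v^*=(1,u,D\one-ya)+(0,H\one-u,0)+y\,(0,0,a)+(B-y-2)\,(0,0,0).
\]

(ii) Exactly one summand has $e=1$, and it determines a point $u\in U$. The $z$-parts of the other summands add up to $M(u)Y$. They lie in $[0,H]^r$ and span a subspace $\mathcal S$ of dimension less than $k$. By Cramer's rule, $\mathcal S^\perp$ is spanned by integer vectors $\pi$ with $|\pi|\le r!\,H^r$. For each of them, $\pi^TM(u)Y=0$ and $|\pi^TM(u)|<Z$. By (\ref{Dig}), $\pi^TM(u)=0$. Hence every column of $M(u)$ lies in $\mathcal S$.
\end{proof}

\subsection{NP-Hardness of Approximation}

Gaps between rank one and large rank are known for matrix spaces of growing dimension over finite fields (Guruswami et al.\ \cite{GRT}). Here the number of variables has to stay constant. We use the following form of the hardness of set cover.

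\begin{theorem}[Bellare et al.\ \cite{BGLR}; see also Arora et al.\ \cite{ABSS}]\label{ThSC}
Fix $K\in\N$. Given subsets $C_1,\ldots,C_\nu$ of a finite set and a positive integer $t\le\nu$, it is NP-hard to distinguish the following two cases. \textsc{Yes}: some $t$ of the subsets partition the set. \textsc{No}: every cover uses more than $Kt$ of the subsets.
\end{theorem}

The next proposition says that, in the \textsc{No} case, a suitable quadratic congruence has no solution near a given center even when the unknown is a matrix. It is proved in Appendix~\ref{AppStep}.

\begin{proposition}\label{PropStep}
Given an input of Theorem~\ref{ThSC}, an integer $1\le r\le K$ and $H\in\N$, one can compute in polynomial time $\beta,\theta\in\N$ and rationals $c,\omega>0$ with the following properties.
\begin{enumerate}[(i)]
\item In the \textsc{Yes} case, some integer $0\le s\le\theta$ satisfies $s^2\equiv\theta s\pmod\beta$ and $|s-c|\le\omega$.
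\item In the \textsc{No} case, $VA^{-1}V\ne\theta V+\beta V'$ for all integer $r\times r$ matrices $A,V,V'$ with $\det A\ne0$, $|A|\le H$ and $|V-cA|\le\omega H$.
\end{enumerate}
\end{proposition}

We apply it repeatedly, each time with much larger numbers, and gain one unit of rank in each round.

\begin{theorem}\label{ThGap}
Fix $K\ge4$ and $m\ge10K^3+4$. It is NP-hard to distinguish tight instances with $m$ finals that have a plan of size at most four from those that have no plan of size at most $K$. Hence, unless $\mathrm{P}=\mathrm{NP}$, the best approximation factor is $\Omega(m^{1/3})$.
\end{theorem}

\begin{proof}
For $r=1,\ldots,K$, we build a matrix system $(U_r,M_r)$ with an $r\times r$ matrix. In the \textsc{Yes} case it will have a simple point. In the \textsc{No} case, $M_r(u)$ will be nonsingular for all $u\in U_r$. We begin with $M_1=(1)$ and no variables.

Suppose that $(U_r,M_r)$ has been built. Write $A=M_r(u)$, and compute a bound $H$ on $|A|$ from the variable bounds. Take $\beta,\theta,c,\omega$ from Proposition~\ref{PropStep}. To obtain $U_{r+1}$, add two $r\times r$ matrices $V,V'$ of integer variables, subject to
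\[
|V|\le\theta H,\qquad|V'|\le\theta^2H,\qquad|V-cA|\le\omega H.
\]
Put $C=\theta V+\beta V'$. When $A$ is nonsingular, the matrix $E=\det(A)\,(C-VA^{-1}V)$ is integral. The bounds on $A,V,V'$ let us compute an integer $Z\ge2$ such that $|E|<Z$ always holds. Define
\[
f=(1,Z,\ldots,Z^{r-1})^T,\qquad f'=(1,Z^r,\ldots,Z^{r(r-1)})^T,\qquad
M_{r+1}=\begin{pmatrix}A&Vf'\\ f^TV&f^TCf'\end{pmatrix}.
\]

In the \textsc{Yes} case, take a simple point with $A=ab^T$, and take $s$ from Proposition~\ref{PropStep}(i). The choice $V=sA$, $V'=\frac{s^2-\theta s}{\beta}A$ is feasible and gives $C=s^2A$. Then
\[
M_{r+1}=\begin{pmatrix}a\\ s\,f^Ta\end{pmatrix}\begin{pmatrix}b\\ s\,b^Tf'\end{pmatrix}^T,
\]
so the new point is simple.

In the \textsc{No} case, $A$ is nonsingular, and $E\ne0$ by Proposition~\ref{PropStep}(ii). The Schur complement formula and (\ref{Dig}) give
\[
\det M_{r+1}=f^TEf'=\sum_{0\le i,j<r}E_{ij}Z^{i+rj}\ne0.
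\]

Each round takes polynomial time, and the number of rounds is constant. Round $r$ adds $2r^2$ variables and $2r^2$ inequalities other than variable bounds. After adding unused variables, $(U_K,M_K)$ therefore has order $K^3$. Proposition~\ref{PropRank} and Theorem~\ref{ThSC} prove the first claim. A $(K/4)$-approximation would distinguish the two cases, which proves the second.
\end{proof}

\subsection{A Matching Lower Bound From Factoring}

For no fixed $\varepsilon>0$ is a polynomial time algorithm known that factors products $N$ of two primes, the smaller of which is below $N^\varepsilon$. If none exists, the next theorem shows that Theorem~\ref{ThApx} is optimal up to an absolute constant.

\begin{theorem}\label{ThFac}
Suppose that there is an $(m/250)$-approximation for some fixed $m\ge250$. Then a polynomial time algorithm finds a nontrivial divisor of every integer $N$ that has a prime factor $p$ with $p^{m^2}<N$.
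\end{theorem}

\begin{proof}
Let $K=\lfloor(m-4)/50\rfloor$, and let $G$ be the largest integer with $(KG)^K<N$. Since $K\le p^K$, we have $(Kp^{3K})^K\le p^{4K^2}<N$. Hence $G\ge p^{3K}$. Consider the sequences $\mu_{-2K},\ldots,\mu_{3K}$ with $\mu_0=1$ and
\[
\mu_j\in\{0,\ldots,G\}\quad(j>0),\qquad\qquad N^{2K}\mu_j\in\{0,\ldots,N^{2K}-1\}\quad(j<0).
\]
They are described by $5K$ bounded integer variables. Together with the matrix
\[
M=\big(N^{2K}\mu_{i+j}\big)_{0\le i\le K,\ -2K\le j\le2K},
\]
they form a matrix system of order $5K$. The sequence $\mu_j=p^j$ is a simple point, with $a_i=p^i$ and $b_j=N^{2K}p^j$.

Run the approximation algorithm on the instance of Proposition~\ref{PropRank}. It returns a plan of size at most $4m/250\le K+1$. From this plan we obtain a feasible sequence with $\rank M\le K$. We show that any such sequence reveals a divisor of $N$.

Take a linear dependence among the $K+1$ rows, and drop its leading and trailing zero coefficients. This gives a linear recurrence of order at most $K$, with nonzero first and last coefficients, on a range of indices containing $[-K,2K]$. Its order is positive because $\mu_0=1$. So $\mu_{-K},\ldots,\mu_{2K}$ extends to a two-sided recurrent sequence, which we again call $\mu$. Let
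\begin{equation}\label{Rec}
\mu_{j+k}=c_0\mu_j+\cdots+c_{k-1}\mu_{j+k-1}\qquad(j\in\Z)
\end{equation}
be its shortest rational recurrence. Then $1\le k\le K$ and $c_0\ne0$. Define the integers
\[
\Delta_0=\det(\mu_{i+j})_{0\le i,j<k},\qquad\Delta_1=\det(\mu_{i+j+1})_{0\le i,j<k}.
\]
If $\Delta_0=0$, some nontrivial combination $j\mapsto\sum_{0\le i<k}f_i\mu_{i+j}$ vanishes for $j=0,\ldots,k-1$. It obeys (\ref{Rec}), so it vanishes everywhere. This contradicts the minimality of $k$. Hence $\Delta_0\ne0$. By Cramer's rule, every $\Delta_0c_i$ is an integer and $\Delta_0c_0=\pm\Delta_1$. In particular,
\[
0<|\Delta_1|\le k!\,G^k\le(KG)^K<N.
\]

Suppose that $\gcd(\Delta_1,N)=1$. Multiplying (\ref{Rec}) by $\Delta_0$ expresses $\Delta_1\mu_j$ as an integer combination of $\mu_{j+1},\ldots,\mu_{j+k}$. Thus both $\Delta_1\mu_{-1}$ and $N^{2K}\mu_{-1}$ are integers. So $\mu_{-1}$ is an integer in $[0,1)$, that is, $\mu_{-1}=0$. Repeating the argument gives $\mu_{-1}=\cdots=\mu_{-k}=0$. Then (\ref{Rec}) gives $\mu_0=0$, a contradiction.

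Therefore $1<\gcd(\Delta_1,N)<N$. We find this divisor by trying $k=1,\ldots,K$.
\end{proof}

\section{Concluding Remarks and Future Work}

A fixed number of finals makes it easy to minimize the number of rolls. We have seen that a limit on the number of patterns removes this advantage, already for two finals and two patterns. For the same reason, exact convexification of the bilinear model becomes intractable at three covering constraints. Our reductions use large numbers. This cannot be avoided unless P $=$ NP, since for fixed $m$ and $n$ one can try all of the at most $(L+1)^{mn}$ choices of patterns.

Three questions remain. We do not know whether $conv(S^{2,n})$ admits polynomial time separation for fixed $n\ge2$. For $m\ge3$, Theorem~\ref{ThPure} leaves open the values of $n$ strictly between $\max\{m,2^{cm}\}$ and $2^m$. Lastly, the linear lower bound on the approximation factor rests on a factoring assumption, and it would be interesting to know how far the exponent $1/3$ can be raised from P $\ne$ NP alone.

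\appendix
\section*{Appendices}

\section{From Polytopes to Tight Instances}\label{AppAgg}

Aggregating several equations into one knapsack equation is a standard device, and it is applied to cutting stock in \cite{JOPT}. We prove the version that we need.

\begin{proposition}\label{PropAgg}
Let $P=\{v\in\Z^a_+:Gv\le h\}$, where $G\in\Z^{b\times a}$ and $h\in\N^b$. Suppose that we are given $R\in\N$ with $P\subseteq[0,R]^a$, a vector $v^*\in\N^a$ and $B_0\in\N$. One can construct in polynomial time a tight instance with $2a+b+1$ finals and a budget $B\ge B_0$ that has the following property. Projection onto the first $a$ coordinates is a bijection from the full patterns to $P$, and it maps the plans onto the representations of $v^*$ as a sum of $B$ points of $P$.
\end{proposition}

\begin{proof}
Append the redundant rows $2v_j\le2R$ to $Gv\le h$, and keep the same names. Let $E=(G\ \ I\ \ 0)$, where the last block is a single column. Then $E$ has $2a+b+1$ columns, and the new rows make them pairwise distinct. Choose an integer $J\ge2$ so large that the last coordinate of
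\[
\varphi(v)=\big(v,\ \ h-Gv,\ \ J-\one^Tv-\one^T(h-Gv)\big)
\]
is positive on $[0,R]^a$. The affine map $\varphi$ is a bijection from $P$ to the set of nonnegative integer solutions of $Ex=h$, $\one^Tx=J$.

Take an integer $Z>2J\max_{i,j}|E_{ij}|+\max_ih_i$, and put $w^T=(1,Z,Z^2,\ldots)E$ and $w_0=(1,Z,Z^2,\ldots)h$. By (\ref{Dig}), the entries of $w$ are distinct. Again by (\ref{Dig}), a nonnegative integer vector $x$ with $\one^Tx=J$ satisfies $w^Tx=w_0$ if and only if $Ex=h$.

Now take an integer $\Omega>(J+1)\|w\|_\infty+|w_0|$, and set
\[
l=\Omega\one+w,\qquad L=\Omega J+w_0.
\]
The lengths are positive and distinct. Fewer than $J$ pieces have total length below $L$, and more than $J$ pieces have total length above $L$. Hence the full patterns are exactly the points of $\varphi(P)$.

Put $d=\varphi(v^*)+(B-1)\varphi(0)$. Its first $a$ coordinates are $v^*$, and the remaining coordinates of $\varphi(0)$ are positive. So $d>0$ for a suitable $B\ge B_0$ of polynomial encoding length. The identity $l^T\varphi(v)=L$ holds for every $v\in\R^a$, so the instance is tight. A plan is therefore a collection of $B$ full patterns with sum $d$. Since $\varphi$ is affine and injective, the images of $B$ points of $P$ sum to $d$ exactly when the points sum to $v^*$.
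\end{proof}

\section{Proof of Proposition~\ref{PropStep}}\label{AppStep}

As in Manders and Adleman \cite{MA}, we assign one prime power to each binary choice. A trace argument then extends the reduction from integers to matrices.

Number the elements of the ground set $1,2,\ldots$, and define
\[
w_0=t+\sum_i(K\nu+1)^i,\qquad w_j=1+\sum_{i\in C_j}(K\nu+1)^i\quad(j=1,\ldots,\nu),
\]
where the first sum runs over the ground set. In the \textsc{Yes} case, $w_0=\sum_{j\in J}w_j$ for the index set $J$ of the partition. In the \textsc{No} case,
\begin{equation}\label{NoSum}
\sum_{j=1}^\nu k_jw_j\ne rw_0\qquad\text{for all }k_1,\ldots,k_\nu\in\{0,\ldots,r\}.
\end{equation}
Indeed, by (\ref{Dig}), equality would imply that $\sum_jk_j=rt$ and that every element is covered $r$ times. The sets with $k_j>0$ would then form a cover with at most $Kt$ members.

Put
\[
D=r!\,H^r,\qquad\Lambda=2rD\sum_{j=0}^\nu w_j,\qquad Q=8\nu r^2DH\Lambda.
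\]
For $j=1,\ldots,\nu$, let $p_j$ be the $j$-th prime, and let $q_j$ be the least power of $p_j$ with $q_j\ge Q$. Among $\lceil q_jw_j/\Lambda\rceil$ and $\lceil q_jw_j/\Lambda\rceil+1$, choose a number $\theta_j$ that is not divisible by $p_j$. Define
\[
\beta=\prod_{j=1}^\nu q_j,\qquad e_j=\frac{\beta\theta_j}{q_j},\qquad\theta=\sum_{j=1}^\nu e_j,\qquad c=\frac{\beta w_0}{\Lambda},\qquad\omega=\frac{2\nu\beta}{Q}.
\]
All these numbers can be computed in polynomial time. They satisfy
\begin{equation}\label{Ej}
\left|\frac{e_j}{\beta}-\frac{w_j}{\Lambda}\right|\le\frac2Q,\qquad q_j\mid e_i\ \ (i\ne j),\qquad\theta\equiv e_j\pmod{q_j},\qquad p_j\nmid\theta.
\end{equation}

(i) Take $s=\sum_{j\in J}e_j$, so that $0\le s\le\theta$. Modulo each $q_j$, it is congruent to $0$ or to $\theta$. Hence $\beta$ divides $s(s-\theta)$. The first part of (\ref{Ej}) gives $|s-c|\le\omega$.

(ii) Suppose that $VA^{-1}V=\theta V+\beta V'$. Put $S=A^{-1}V$ and $\delta=\det A$. Then $1\le|\delta|\le D$, $|A^{-1}|\le D$, and $\delta\tr S$ is an integer. Moreover,
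\[
\frac{\delta}{\beta}\,S(S-\theta I)=\delta A^{-1}V'
\]
is an integer matrix, so its eigenvalues are algebraic integers.

Fix $j$, and let $|\cdot|_j$ be an extension of the $p_j$-adic absolute value to the algebraic numbers. Each eigenvalue $\lambda$ of $S$ satisfies $|\lambda|_j\,|\lambda-\theta|_j\le|\beta/\delta|_j$. Since $|\theta|_j=1$, one of the two factors is at least 1. The other is then at most $|\beta/\delta|_j$. Summing over the $r$ eigenvalues gives an integer $k_j\in\{0,\ldots,r\}$ with $|\tr S-k_j\theta|_j\le|\beta/\delta|_j$. In other words, $q_j$ divides the integer $\delta(\tr S-k_j\theta)$.

By (\ref{Ej}), $k_j\theta\equiv\sum_ik_ie_i\pmod{q_j}$ for every $j$. As the $q_j$ are pairwise coprime, the number
\[
\zeta=\frac{\delta}{\beta}\Big(\tr S-\sum_{i=1}^\nu k_ie_i\Big)
\]
is an integer.

We now estimate $\zeta$ in the ordinary absolute value. From $S-cI=A^{-1}(V-cA)$ we get $|\tr S-rc|\le r^2D\omega H$. Together with (\ref{Ej}), this gives
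\[
\zeta=\frac{\delta}{\Lambda}\Big(rw_0-\sum_{i=1}^\nu k_iw_i+\eta\Big),\qquad|\eta|\le\Lambda\cdot\frac{2\nu r^2DH+2\nu r}{Q}\le\frac12.
\]
The expression in parentheses has absolute value less than $2r\sum_{i=0}^\nu w_i=\Lambda/D$. Hence $|\zeta|<1$, and so $\zeta=0$. The integer $rw_0-\sum_ik_iw_i$ then has absolute value at most $1/2$, so it is zero. This contradicts (\ref{NoSum}). \qed

\end{document}
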